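\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poll}{\mathrm{Poll}}
\newcommand{\Relay}{\mathrm{Relay}}

\title{Hubs and Spokes Learning with Byzantine Hubs:\\ Full Linear Speedup and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Hubs and Spokes Learning (HSL), $n_s$ data-holding spokes communicate over random links through $n_h$ hubs. The convergence theorem of Sharma et al.\ needs every hub to be honest, and its leading term grows with data heterogeneity and with the sparsity of the links. We remove both limitations by changing the update rule, with no additional links and one vector per link. Our method tolerates any minority of Byzantine hubs, chosen anew in each round by an adversary who sees the whole history. With $l$ stochastic gradients per spoke and round, its expected squared gradient norm after $T$ rounds is $\mathcal O(\sqrt{L\Delta_0\sigma^2/(n_slT)})+\mathcal O(T^{-2/3})$. The leading term is the optimal one for a trusted server that hears every spoke in every round, and there is no error floor. We also prove a lower bound for all randomized algorithms. If the faulty fraction is any constant below one half, it matches our round complexity up to logarithms. For fewer faults it matches whenever the heterogeneity is at most $\sqrt{n_s}$ times the target accuracy. If half of the hubs are faulty, no algorithm converges.
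\end{abstract}

\section{Introduction}

Federated Learning (FL) depends on a single server. Sharma et al.~\cite{hsl} proposed HSL to remove this dependence: several hubs each average a random sample of spokes, gossip, and pass the result back. For smooth nonconvex losses, their main theorem \cite[Theorem 4.4]{hsl} bounds the expected squared gradient norm at a random iterate by a constant times
\begin{equation}\label{eq:old}
\sqrt{\frac{L\Delta_0}{T}\Big(\frac{\sigma^2}{n_s}+\frac{\beta_{hs}}{n_h}(\sigma^2+\Hh^2)\Big)}
+\sqrt[3]{\frac{L^2\Delta_0^2\,\beta_{HSL}(\sigma^2+\Hh^2)}{T^2}}+\frac{L\Delta_0}{T}.
\end{equation}
Here $\sigma^2$ bounds the gradient noise, $\Hh^2$ bounds the heterogeneity, and $\beta_{hs},\beta_{HSL}$ are mixing coefficients recalled below. We have simplified their expression using $n_h\le n_s$. Their proof treats one local step per round.

The bound \eqref{eq:old} has two limitations. Sampling and heterogeneity enter its slowest term, so longer training does not amortize them. It also fails with one dishonest hub, because a spoke averages whatever it receives into its model. Sharma et al.\ suggest that receiver-driven sampling should help against attacks and leave the analysis open.

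\paragraph{Robust Hubs and Spokes Learning (R-HSL):}
Hubs own no data, so their honest messages all estimate the same vector. After robust aggregation, the harm that faulty hubs can do is proportional to the disagreement between these estimates. R-HSL makes this disagreement small by variance reduction, and then aggregates by a median of means computed over the random links. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A Faster Rate under Weaker Assumptions:} With $n_f<n_h/2$ Byzantine hubs per round and $\omega=\beta_{hs}(n_f+1)/(n_h-2n_f)$, every spoke attains
\begin{equation}\label{eq:new}
\mathcal O\bigg(\sqrt{\frac{L\Delta_0\sigma^2}{n_s l\,T}}
+\sqrt[3]{\frac{L^2\Delta_0^2(\omega\sigma^2/l+\omega^2\Hh^2)}{T^2}}
+\frac{\omega\Hh^2+\Lambda L\Delta_0}{T}\bigg).
\end{equation}
The factor $\Lambda$ is polylogarithmic when $n_f/n_h$ is bounded away from $1/2$ (Theorem~\ref{thm:upper}). For $n_f=0$, a variant is never worse than \eqref{eq:old}, up to a constant (Remark~\ref{rem:nolog}).
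\item \textbf{The Cost of Faulty Hubs:} A lower bound for all randomized algorithms shows that $n_f$ faulty hubs act like a division of the upload budget by $n_f+1$ (Theorem~\ref{thm:lower}). Section~\ref{sec:eval} states exactly where the two bounds meet.
\item \textbf{Optimal Breakdown Point:} The condition $n_f<n_h/2$ is necessary (Proposition~\ref{prop:half}).
\end{enumerate}

\section{Background and Related Work}

Spoke $i$ has the loss $f^{(i)}(x)=\E_{\xi\sim\mathcal D_i}f(x,\xi)$ on $\mathbb R^d$, and the goal is a near-stationary point of $F=\frac1{n_s}\sum_if^{(i)}$. All spokes start at $x_0$, where $F(x_0)-\inf F\le\Delta_0$. Throughout, $2\le n_h\le n_s$. A family of vectors $a=(a^{(1)},\dots,a^{(m)})$ has mean $\bar a$ and \emph{consensus distance} $\CD(a)=\frac1m\sum_i\|a^{(i)}-\bar a\|^2$.

\paragraph{Hubs and Spokes Learning (HSL):}
A round starts with at most $l$ stochastic gradient queries per spoke, each on a fresh sample. Three stages follow. In the \emph{push}, each hub hears from $b_{hs}$ spokes. In the \emph{gossip}, each hub sends to $b_{hh}$ other hubs, as in Epidemic Learning~\cite{el}. In the \emph{pull}, each spoke hears from $b_{sh}$ hubs. All these sets are uniform and independent. Plain averaging in the three stages contracts the expected consensus distance by factors $\beta_{hs},\beta_{hh},\beta_{sh}\le1$, whose product is $\beta_{HSL}$ \cite[Lemma A.2]{hsl}. We need the value of only the first:
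\[
\beta_{hs}=\frac{n_s-b_{hs}}{b_{hs}(n_s-1)}\le\frac1{b_{hs}}.
\]

\paragraph{Client Sampling with a Trusted Server:}
With $m$ active clients per round, SCAFFOLD-M~\cite{cheng} has rate $\sqrt{L\Delta_0\sigma^2/(mlT)}+(1+n_s^{2/3}/m)L\Delta_0/T$. Its speedup is in $m$, since inactive clients do not compute. DASHA-PP~\cite{dasha} obtains faster rates from exact gradients or from mean-squared smoothness of the stochastic gradients. We assume neither.

\paragraph{Byzantine Nodes:}
When faulty nodes hold data, an error floor proportional to $\Hh^2$ is unavoidable~\cite{bucket}. Robust Pull-based Epidemic Learning~\cite{rpel} treats that harder threat model on random graphs and has such a floor. Faulty \emph{servers} are the subject of ByzSGD~\cite{byzsgd}, which uses dense communication and identically distributed data, and of Fed-MS~\cite{fedms}, where each client takes a trimmed mean of the models of all servers. These two are the closest earlier models. We know of no earlier nonconvex rate with full linear speedup, and no round lower bound, for Byzantine servers on sparse links.

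\paragraph{Techniques We Build On:}
Our adversary is modeled on that of Haeupler et al.~\cite{gossip}. They estimate the mean of bounded scalars by pairwise averaging followed by a median, and our relay has the same outline. To handle unbounded vectors, we stop averaging while most values are still uncorrupted and restart for each candidate. This yields a median of means~\cite{ny,hsu}, an estimator used against Byzantine workers in~\cite{csx}. Our gradient estimator is recursive and nested, as in \cite{spider,snvrg}. Its two-level layout is that of a private counter~\cite{chan}, and related tree estimators appear in~\cite{arora}. The lower bound uses the chain, random rotation and random masking of \cite{carmon,arjevani}, with links alternating between two groups of machines as in~\cite{as}. The additional ingredient is an adversary who silences informed hubs.

\section{Robust Hubs and Spokes Learning (R-HSL)}

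\paragraph{Threat Model:}
Spokes are honest. After the push of each round, an adversary who knows the entire history selects at most $n_f$ hubs. The gossip and pull links are then drawn. The adversary sees them and replaces the messages of the selected hubs arbitrarily, separately for each recipient. It does not know future randomness. A missing message is read as zero. A hub that runs arbitrary code is a special case: it is selected in every round, and its variables below denote what the protocol would have computed. Put
\[
\kappa=1-\frac{2n_f}{n_h},\qquad \omega=\beta_{hs}\,\frac{n_f+1}{n_h-2n_f},\qquad
J=\max\Big\{0,\Big\lfloor\log_2\frac{n_h}{8(n_f+1)}\Big\rfloor\Big\}.
\]

\paragraph{Training in R-HSL:}
The method uses two communication routines.
\begin{enumerate}
\item \textbf{Spoke-to-Hub Poll.} In $\Poll(a,r)$, spoke $i$ offers the same vector $a^{(i)}$ for $r$ rounds. Hub $k$ computes $\Poll_k(a,r)$, the mean over the \emph{distinct} spokes it has heard from.
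\item \textbf{Hub-to-Spoke Relay.} In $\Relay(z)$, hub $k$ starts with $z^{(k)}$. In a \emph{hop}, each spoke pulls the current value of one uniform hub, and in the next push each hub reads the value pulled by one uniform spoke. A \emph{trial} resets the hub values to $z$ and repeats the following $J$ times: perform two hops, and then let each hub adopt the mean of the two values it read. A last pull gives each spoke one candidate, so a trial takes $2J+1$ rounds. After $K$ trials, spoke $i$ finds a smallest closed ball that is centered at one of its candidates and contains more than $K/2$ of them. The center is $\Relay_i(z)$.
\end{enumerate}
A node that needs one uniform partner picks one of its links at random. The gossip stage is not used, so a round uses at most $n_hb_{hs}+n_s$ links, with one vector on each.

Algorithm~\ref{alg} makes $N$ steps, each lasting several rounds. Steps form blocks of length $q$ and epochs of length $q^2$. Gradients are polled once per epoch. At other steps only gradient differences are polled, and these vary little across spokes. For $t\ge1$, let $\tau(t)$ be the largest multiple of $q$ strictly below $t$.

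\begin{algorithm}[ht]
\caption{Robust Hubs and Spokes Learning (R-HSL)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} integers $N,B,q,K$; step size $\gamma=1/(2L)$; $x_0^{(i)}=x_0$ for all $i$
\FOR{$t=0$ to $N-1$}
\STATE \textbf{Step 1: Local Gradients.} Over $B$ rounds, spoke $i$ computes the mean $g_t^{(i)}$ of $lB$ stochastic gradients at $x_t^{(i)}$.
\STATE \textbf{Step 2: Gradient Poll.} Hub $k$ sets
\[
u_t^{(k)}=\begin{cases}
\Poll_k(g_t,\,q^2B)&q^2\mid t\quad\text{(epoch poll)},\\
u_{\tau(t)}^{(k)}+\Poll_k(g_t-g_{\tau(t)},\,qB)&q\mid t,\ q^2\nmid t\quad\text{(block poll)},\\
u_{\tau(t)}^{(k)}+\Poll_k(g_t-g_{\tau(t)},\,B)&q\nmid t\quad\text{(short poll)}.
\end{cases}
\]
\STATE \textbf{Step 3: Model Poll.} Hub $k$ sets $z_t^{(k)}=\Poll_k(x_t,B)-\gamma u_t^{(k)}$.
\STATE \textbf{Step 4: Relay.} Spoke $i$ sets $x_{t+1}^{(i)}=\Relay_i(z_t)$.
\ENDFOR
\STATE \textbf{Output:} for uniform $t\in\{0,\dots,N-1\}$, let $\hat x^{(i)}=x_t^{(i)}$ if $\|x_t^{(i)}-x_0\|\le2N\sqrt{\Delta_0/L}$, and $\hat x^{(i)}=x_0$ otherwise.
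\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Convergence of R-HSL}

Our assumptions are those of \cite{hsl}, except that the smoothness constants need only be bounded on average.

\begin{assumption}[Smoothness]\label{a1}
Each $\nabla f^{(i)}$ is $L_i$-Lipschitz, and $\frac1{n_s}\sum_iL_i^2\le L^2$. In particular, $F$ is $L$-smooth.
\end{assumption}
\begin{assumption}[Bounded Stochastic Noise]\label{a2}
For $\xi\sim\mathcal D_i$ and all $x$, the vector $\nabla f(x,\xi)$ has mean $\nabla f^{(i)}(x)$, and $\E\|\nabla f(x,\xi)-\nabla f^{(i)}(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{a3}
$\frac1{n_s}\sum_i\|\nabla f^{(i)}(x)-\nabla F(x)\|^2\le\Hh^2$ for all $x$.
\end{assumption}

Since $\|\nabla F(x_0)\|^2\le2L\Delta_0$, only accuracies $\eps^2\le2L\Delta_0$ are of interest. All hidden constants below are absolute.

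\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $n_f<n_h/2$, and let $0<\eps^2\le2L\Delta_0$. Define
\[
N=\Big\lceil\frac{64L\Delta_0}{\eps^2}\Big\rceil,\quad
\Lambda=\frac{\log(n_sN)}{\kappa^2}\log\frac{2n_h}{n_f+1},\quad
R=\min\Big\{\frac{\omega\Hh^2}{\eps^2},\ \frac{n_s}{b_{hs}}\log\Big(2+\frac{\omega\Hh^2}{\eps^2}\Big)\Big\}.
\]
With the parameters of Appendix~\ref{app:upper}, Algorithm~\ref{alg} stops after
\begin{equation}\label{eq:upper}
\mathcal O\bigg(\frac{L\Delta_0}{\eps^2}\Big[\frac{\sigma^2}{n_sl\eps^2}+\sqrt{\frac\omega l}\,\frac\sigma\eps+\sqrt{\omega R}+\Lambda\Big]+R\bigg)
\end{equation}
rounds, and $\E\|\nabla F(\hat x^{(i)})\|^2\le\eps^2$ for every spoke $i$ and every adversary. Consequently, for any budget of $T\ge1$ rounds, the error \eqref{eq:new} is attained, with $N$ replaced by $T$ in $\Lambda$.
\end{theorem}

\subsection{Lower Bounds}

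The next two results apply to every randomized algorithm on the HSL network. It may use all three stages, messages of any size, shared randomness and adaptive local queries. After $T$ rounds each spoke outputs a point $\hat x^{(i)}$, and the \emph{error} is $\frac1{n_s}\sum_i\E\|\nabla F(\hat x^{(i)})\|^2$. The dimension of the instance may depend on the parameters.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n_f<n_h/2$ and $0<\eps\le c\min\{\Hh,\sqrt{L\Delta_0}\}$, and put
\[
\omega_0=\frac{n_f+1}{n_hb_{hs}},\qquad R_0=\omega_0\min\Big\{\frac{\Hh^2}{\eps^2},\,n_s\Big\}.
\]
An algorithm with error at most $\eps^2$ against all adversaries, on all instances satisfying Assumptions~\ref{a1}--\ref{a3} with initial gap at most $\Delta_0$, needs
\begin{equation}\label{eq:lower}
T\ge c\bigg(\frac{L\Delta_0}{\eps^2}\Big[\frac{\sigma^2}{n_sl\eps^2}+\sqrt{\frac{\omega_0}l}\,\frac\sigma\eps+\sqrt{\omega_0R_0}+1\Big]+R_0\bigg).
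\end{equation}
\end{theorem}

\begin{proposition}\label{prop:half}
If $n_f\ge n_h/2$, then every algorithm has worst-case error at least $\min\{\Hh^2/6,L\Delta_0\}$ for every $T$. This holds with $d=1$, $\sigma=0$ and a fixed set of faulty hubs.
\end{proposition}

\section{Evaluation of the Bounds}\label{sec:eval}

\paragraph{Comparison with HSL:}
Take $n_f=0$ and $l=1$, so that $\omega=\beta_{hs}/n_h$. The number of rounds that \eqref{eq:old} requires is of order
\begin{equation}\label{eq:oldT}
\frac{L\Delta_0}{\eps^2}\Big[\frac{\sigma^2}{n_s\eps^2}+\frac{\omega(\sigma^2+\Hh^2)}{\eps^2}+\frac{\sqrt{\beta_{HSL}(\sigma^2+\Hh^2)}}\eps+1\Big].
\end{equation}
Theorem~\ref{thm:upper} replaces $\omega\sigma^2/\eps^2$ in the bracket by its square root, and $\omega\Hh^2/\eps^2$ by at most $\omega\Hh/\eps$. For $\sigma>0$ and small $\eps$, this saves a factor of order $1+n_s\omega(1+\Hh^2/\sigma^2)$. For $\sigma=0$ on a fixed network, the cost drops from $\eps^{-4}$ to $\eps^{-2}\sqrt{\log(1/\eps)}$. Both gains persist when a minority of the hubs is faulty.

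\paragraph{Comparison with the Lower Bound:}
Let $\kappa$ be bounded away from zero, so that $\omega=\mathcal O(\omega_0)$, and let $\eps$ be as in Theorem~\ref{thm:lower}. The two noise terms of \eqref{eq:upper} are then optimal up to constants. If $\Hh\le\sqrt{n_s}\,\eps$, then $R=\mathcal O(R_0)$, and the bounds agree term by term except that $\Lambda$ replaces $1$. If $n_f+1=\Theta(n_h)$, then $R=\mathcal O(R_0\log(2+\Hh/\eps))$, and the bounds agree up to logarithms however large $\Hh$ is.

\section{Discussion}

A minority of dishonest hubs causes no error floor and no loss of linear speedup. Its cost appears only in lower-order terms, where the upload budget $n_hb_{hs}$ is divided by $n_f+1$.

These guarantees are for a modified update rule, tuned with the problem parameters and a bound on $n_f$. We report no experiments. Three questions about tightness remain besides the logarithms and the dependence on $\kappa$. First, $R$ and $R_0$ can differ by a factor $n_h/(n_f+1)$ when $\Hh>\sqrt{n_s}\,\eps$. Second, the dependence on $n_f$ in \eqref{eq:lower} uses an adaptive adversary, and a fixed faulty set may cost less. Third, our instance for the term $\sqrt{\omega_0R_0}$ has unequal constants $L_i$, while those for all other terms have $L_i\le L$. The recent finite-sum lower bound of Peng et al.~\cite{peng} under individual smoothness may help with this last point.

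\appendix

\section{Useful Lemmas}

In the appendices we write $n=n_s$, $h=n_h$, $b=b_{hs}$ and $\beta=\beta_{hs}$.

\begin{lemma}[Poll]\label{lem:poll}
Given the history at the start of $\Poll(a,r)$, the outputs of the hubs are independent with mean $\bar a$, and
\[
\E\|\Poll_k(a,r)-\bar a\|^2\le\nu(r)\,\CD(a),\qquad \nu(r):=\beta\min\{1/r,\ e^{-(r-1)b/n}\}.
\]
\end{lemma}

\begin{lemma}[Relay]\label{lem:relay}
Let $\lambda_*=1296(n_f+1)/(h-2n_f)$. Given the history at the start of $\Relay(z)$, for every adversary and every spoke $i$,
\[
\Pr\big[\|\Relay_i(z)-\bar z\|^2>\lambda_*\CD(z)\big]\le e^{-K\kappa^2/32}.
\]
\end{lemma}

The next two lemmas hold for any version of Step 4 that does not look at future randomness and satisfies, for some $\lambda\ge1/h$,
\begin{equation}\label{eq:cond}
\E\|x_{t+1}^{(i)}-\bar z_t\|^2\le\lambda\,\E\,\CD(z_t)\qquad\text{for all }i,t.
\end{equation}
Put $\omega'=\lambda\beta$, $v=\sigma^2/(lB)$, $w_0=x_0$ and $w_{t+1}=\bar z_t$. Define
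\[
e_t^{(k)}=z_t^{(k)}-(\bar x_t-\gamma\bar g_t),\qquad V_t=\frac1h\sum_k\E\|e_t^{(k)}\|^2,\qquad d_t=\max_i\E\|x_t^{(i)}-w_t\|^2,
\]
\[
S_g=\sum_{t<N}\E\|\nabla F(w_t)\|^2,\qquad S_w=L^2\sum_{t<N}\E\|w_{t+1}-w_t\|^2,\qquad S_e=\lambda L^2\sum_{t<N}V_t.
\]
All these quantities are finite, by induction on $t$. Since $d_0=0$ and $\E\,\CD(z_t)\le V_t$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:dsum}
L^2\sum_{t<N}d_t\le S_e.
\end{equation}

\begin{lemma}[Hub Error]\label{lem:err}
We have $\E\|\bar e_t\|^2=V_t/h$. If $\omega'q^2/B\le1/100$, then
\[
S_e\le\frac{S_w}{50}+N\Big(\frac{4\omega'v}B+\lambda\,\nu(q^2B)\,\Hh^2\Big).
\]
\end{lemma}

\begin{lemma}[Descent]\label{lem:desc}
$S_g+2S_w\le4L\Delta_0+27S_e+3Nv/n$.
\end{lemma}

\begin{lemma}[Slow Progress]\label{lem:slow}
There is an absolute constant $C\ge1$ such that the following holds. Let $p\in(0,1]$ and $\pi\in(0,1/2]$, with $\pi n$ an integer. Suppose that
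\[
\frac{25C^2\eps^2}\pi\le\Hh^2,\qquad \frac{25C^2\eps^2(1-p)}{p\pi^2}\le\sigma^2,\qquad M:=\Big\lfloor\frac{L\Delta_0\sqrt\pi}{600C\eps^2}\Big\rfloor\ge2.
\]
Then worst-case error at most $\eps^2$ requires $T>(M-1)r_*/2$, where
\[
r_*=\max\Big\{\frac12,\ \frac1{2nlp},\ \frac{\omega_0}{2\pi},\ \sqrt{\frac{\omega_0}{2lp}}\Big\}.
\]
If $\pi\ge1/4$, the instances used have $L_i\le L$ for all $i$.
\end{lemma}

\section{Proof of the Theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Parameters.}
Take $\lambda=\lambda_*$, so that $\omega'=1296\,\omega$, and $K=\lceil32\kappa^{-2}\log(nN^4)\rceil$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
X=\frac{448\,\omega'\Hh^2}{\eps^2},\qquad R'=\min\Big\{X,\ 1+\frac nb\log(1+X)\Big\},\\
B=1+\Big\lceil400\omega'+20\sqrt{\omega'R'}+43\sqrt{\frac{\omega'}l}\frac\sigma\eps+\frac{48\sigma^2}{nl\eps^2}\Big\rceil,\qquad q=1+\big\lfloor\sqrt{R'/B}\big\rfloor.
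\end{gathered}
\end{equation}
Then $R'\le q^2B\le2B+2R'$. The first inequality gives $\lambda\nu(q^2B)\Hh^2\le\eps^2/448$. The second gives $\omega'q^2/B\le2\omega'/B+2\omega'R'/B^2\le1/100$.

\paragraph{Number of rounds.}
Step 1, Step 3, the short polls and the block polls each take at most $NB$ rounds in total. The epoch polls take at most $NB+q^2B$. Steps 1--3 therefore take at most
\begin{equation}\label{eq:rounds}
7NB+2R'
\end{equation}
rounds. The relays take $NK(2J+1)=\mathcal O(N\Lambda)$ rounds. Since $R'=\mathcal O(R)$ and $\omega\le1/\kappa=\mathcal O(\Lambda)$, we obtain \eqref{eq:upper}.

\paragraph{A corrected run.}
For the analysis, replace $x_{t+1}^{(i)}$ by $\bar z_t$ whenever $\|x_{t+1}^{(i)}-\bar z_t\|^2>\lambda\,\CD(z_t)$, and let the adversary be idle after the first such correction. This run satisfies \eqref{eq:cond}. By Lemma~\ref{lem:relay} and a union bound over spokes and steps, it equals the true run with probability at least $1-N^{-3}$.

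Add $S_e$ to both sides of Lemma~\ref{lem:desc} and bound $28S_e$ by Lemma~\ref{lem:err}. This gives
\[
\frac{S_g+S_w+S_e}N\le\frac{4L\Delta_0}N+\frac{3\sigma^2}{nlB}+\frac{112\,\omega'\sigma^2}{lB^2}+28\lambda\nu(q^2B)\Hh^2\le\frac{\eps^2}4,
\]
because each of the four terms is at most $\eps^2/16$. By smoothness and \eqref{eq:dsum}, every spoke of the corrected run satisfies
\begin{equation}\label{eq:avg}
\frac1N\sum_{t<N}\E\|\nabla F(x_t^{(i)})\|^2\le\frac{2(S_g+S_e)}N\le\frac{\eps^2}2.
\end{equation}

\paragraph{The output.}
In the corrected run, $\E\|x_t^{(i)}-x_0\|^2\le2(NS_w+S_e)/L^2\le N^2\eps^2/(2L^2)$. By Markov's inequality, the output is reset to $x_0$ with probability at most $\eps^2/(8L\Delta_0)$. As $\|\nabla F(x_0)\|^2\le2L\Delta_0$, resetting adds at most $\eps^2/4$ to \eqref{eq:avg}.

In the true run, the output rule always ensures $\|\nabla F(\hat x^{(i)})\|^2\le4L\Delta_0+8N^2L\Delta_0\le12N^2L\Delta_0$. The event that the two runs differ thus adds at most $12L\Delta_0/N\le\eps^2/4$. The total is at most $\eps^2$.

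\paragraph{The rate.}
Let $\eps^2$ be a large constant times the expression in \eqref{eq:new}. If $\eps^2>2L\Delta_0$, output $x_0$. Otherwise $N\le T$. Using $R\le\omega\Hh^2/\eps^2$, each term of \eqref{eq:upper} is then a small fraction of $T$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $x_0=0$ and $c$ small. It suffices to prove each term of \eqref{eq:lower} separately. Whenever $M\ge2$ in Lemma~\ref{lem:slow}, we have $M-1=\Omega(L\Delta_0\sqrt\pi/\eps^2)$.

\paragraph{The noise terms and the term $L\Delta_0/\eps^2$.}
Apply Lemma~\ref{lem:slow} with $\pi=\lfloor n/2\rfloor/n\ge1/3$ and $1/p=1+\sigma^2/(225C^2\eps^2)$. Its hypotheses hold for small $c$. The first, second and fourth entries of $r_*$ give these three terms.

\paragraph{The term $R_0$.}
Now let $\pi n=\lceil25C^2n\eps^2/\Hh^2\rceil$. For $c\le1/(10C)$ this is at most $\lceil n/4\rceil\le n/2$. Moreover $\omega_0/\pi=\Theta(R_0)$. Fix a set $A$ of $\pi n$ spokes, and consider the two noiseless instances
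\begin{equation}\label{eq:two}
f_\pm^{(i)}(x)=\frac L2x^2\pm\frac\alpha\pi\,x\,\mathbf 1\{i\in A\},\qquad x\in\mathbb R.
\end{equation}
They have $F_\pm'(x)=Lx\pm\alpha$, initial gap $\alpha^2/(2L)$ and squared heterogeneity at most $\alpha^2/\pi$. At any $x$, the mean of $F_\pm'(x)^2$ over the two signs is at least $\alpha^2$. The choice $\alpha=3\eps$ is admissible.

The adversary silences every hub that has ever heard from $A$, as long as there are at most $n_f$ of them. In $T$ rounds the expected number of uploads from $A$ is $Thb\pi$. If $T\le\omega_0/(2\pi)$, then with probability at least $1/2$ there are at most $n_f$ such uploads. This event depends only on the links. On it, the outputs of the spokes outside $A$ do not depend on the sign. For one of the signs, the error is therefore at least $\alpha^2/4>\eps^2$. Hence $T=\Omega(R_0)$.

\paragraph{The term $\sqrt{\omega_0R_0}$.}
Keep this $\pi$ and take $p=1$. If $M\ge2$, the third entry of $r_*$ gives $T=\Omega(L\Delta_0\eps^{-2}\omega_0/\sqrt\pi)$, and $\omega_0/\sqrt\pi=\Theta(\sqrt{\omega_0R_0})$. If $M<2$, then $L\Delta_0/\eps^2=\mathcal O(1/\sqrt\pi)$. In that case the term is $\mathcal O(R_0)$ and is already covered. \qed

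\section{Additional Results and Remarks}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
We use the classical simulation argument across a cut~\cite{dolev}. Take the instances \eqref{eq:two} with $|A|=\lfloor n/2\rfloor$ and $\alpha^2=\min\{\Hh^2/3,2L\Delta_0\}$. Split the hubs into sets $P_+$ and $P_-$, each of size at most $n_f$.

Consider an auxiliary system with two copies $A_+,A_-$ of $A$, holding the losses of the corresponding sign. For each sign $s$, the hubs in $P_s$ use $A_s$ on all their links with $A$, and $A_s$ receives zero from the hubs in $P_{-s}$. All other communication follows the algorithm.

Under the instance with sign $s$, an adversary who controls $P_{-s}$ reproduces this system by simulating $A_{-s}$ and $P_{-s}$. The outputs of the spokes outside $A$ thus have the same law under both signs. These are at least half of the spokes, so one sign gives error at least $\alpha^2/2$.
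\end{proof}

\begin{remark}[No logarithmic loss against HSL]\label{rem:nolog}
If $n_f=0$, replace the relay by $I$ rounds of plain HSL mixing, starting at the gossip stage. By \cite[Lemmas A.1--A.3 and Remark C.1]{hsl}, each stage preserves the mean in conditional expectation and moves it by $\mathcal O(\CD/h)$ in mean square. Each stage also contracts $\CD$ by its factor, and $\beta_{HSL}\le1-1/e$. All spokes have the same law after a pull. Thus \eqref{eq:cond} holds with $\lambda=\Theta(1/h)+\beta_{hh}\beta_{sh}\beta_{HSL}^{I-1}$, and \eqref{eq:avg} follows with the parameters \eqref{eq:par} and no corrections.

Let $Y=(\sigma^2+\Hh^2)/\eps^2$ and $I=1+\lceil3\log(1+\beta_{HSL}Y)\rceil=\mathcal O(1+\sqrt{\beta_{HSL}Y})$. Then $\beta_{HSL}^IY\le1$, so $\omega'=\mathcal O(1)$ and $\omega'Y=\mathcal O(1+\omega Y)$. It follows that $B+R'=\mathcal O(1+\omega Y+\sigma^2/(n\eps^2))$. By \eqref{eq:rounds}, the total $7NB+2R'+NI$ is at most a constant times \eqref{eq:oldT}, for all budgets and all $\eps^2\le2L\Delta_0$.
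\end{remark}

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:poll}}

The adversary cannot change what spokes send, and hubs sample independently. Let $S$ be the set of spokes heard by hub $k$. Given its size, $S$ is uniform. The output therefore has mean $\bar a$ and variance
\[
\E\Big[\frac{n-|S|}{|S|(n-1)}\Big]\CD(a)\le\frac{n(1-b/n)^r}{b(n-1)}\CD(a)\le\beta e^{-(r-1)b/n}\,\CD(a),
\]
where we used $|S|\ge b$. The mean of all $rb$ received vectors, counted with multiplicity, has variance $\beta\,\CD(a)/r$. By symmetry, its conditional expectation given $S$ is the output. Jensen's inequality gives the other bound. \qed

\subsection{Proof of Lemma~\ref{lem:relay}}

Condition on the history at the start of a trial. We compare the trial with a \emph{clean} copy that has the same links and no corruption.

\paragraph{The clean copy.}
Let $\mu_j$ and $s_j^2$ be the mean and consensus distance of the clean hub values after $j$ averagings, so that $\mu_0=\bar z$ and $s_0^2=\CD(z)$. In a hop, each hub reads the value of a uniform hub. Two different hubs use the same spoke with probability $1/n$, and otherwise they read independent values. Different hops are independent. Given the clean values after $j-1$ averagings, we therefore have
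\[
\E s_j^2\le\frac{s_{j-1}^2}2,\qquad \E\mu_j=\mu_{j-1},\qquad
\E\|\mu_j-\mu_{j-1}\|^2\le\frac12\Big(\frac1h+\frac1n\Big)s_{j-1}^2\le\frac{s_{j-1}^2}h.
\]
The definition of $J$ gives $2^{-J}\le16(n_f+1)/h$. So the clean candidate $y^\circ$ of spoke $i$ satisfies
\[
\E\|y^\circ-\bar z\|^2=\E s_J^2+\sum_{j=1}^J\E\|\mu_j-\mu_{j-1}\|^2\le\Big(2^{-J}+\frac2h\Big)s_0^2\le\frac{18(n_f+1)}hs_0^2.
\]
Put $D^2=144(n_f+1)s_0^2/(\kappa h)$. Markov's inequality gives $\Pr[\|y^\circ-\bar z\|>D]\le\kappa/8$.

\paragraph{Corruption.}
Let $\delta=n_f/h$. Let $\theta_j$ be the expected fraction of hubs whose true and clean values differ after $j$ averagings, so $\theta_0=0$. A value read in a hop can differ from its clean version only if its source hub already differs or is selected by the adversary. Both sets are fixed before the pull, and the source is uniform. Hence $\theta_j\le2(\theta_{j-1}+\delta)$.

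The true candidate thus differs from $y^\circ$ with probability at most $\theta_J+\delta\le(2^{J+1}-1)\delta$. This is at most $1/4$ if $J\ge1$, and it equals $1/2-\kappa/2$ if $J=0$. In both cases it is at most $1/2-\kappa/4$.

\paragraph{Selection.}
Given the earlier trials, each candidate is within $D$ of $\bar z$ with probability at least $1/2+\kappa/8$. By the Azuma--Hoeffding inequality, more than $K/2$ candidates are this close, except with probability $e^{-K\kappa^2/32}$. In that case a ball of radius $2D$ around any close candidate contains a majority, so the selected ball has radius at most $2D$. It also contains a close candidate, because two majorities intersect. Its center is therefore within $3D$ of $\bar z$, and $9D^2=\lambda_*\CD(z)$. \qed

\subsection{Proof of Lemma~\ref{lem:err}}

The exact means of the polls that enter $u_t^{(k)}$ telescope to $\bar g_t$. So $e_t^{(k)}$ is the error of the model poll minus $\gamma$ times the sum of the errors of these gradient polls. By Lemma~\ref{lem:poll}, errors that belong to different polls or to different hubs are orthogonal in expectation. This proves $\E\|\bar e_t\|^2=V_t/h$, and it lets us add the mean squared errors of the polls.

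\paragraph{Single polls.}
The model poll has mean squared error at most $\beta d_t/B$. Since the samples of step $s$ are fresh,
\[
\frac1n\sum_i\E\|g_s^{(i)}-\nabla f^{(i)}(w_s)\|^2\le v+\frac1n\sum_iL_i^2\,d_s\le v+L^2d_s.
\]
Hence $\E\,\CD(g_s)\le2\Hh^2+2(v+L^2d_s)$. An epoch poll at step $s$ has mean squared error at most
\[
2\nu(q^2B)\Hh^2+\frac{2\beta}{q^2B}(v+L^2d_s).
\]
Next consider a block or short poll of length $r$ at step $s$, and write $\tau=\tau(s)$, so that $s-\tau\le q$. Insert $\nabla f^{(i)}(w_s)$ and $\nabla f^{(i)}(w_\tau)$ between $g_s^{(i)}$ and $g_\tau^{(i)}$. The mean squared error of the poll is at most
\[
\frac{3\beta}r\Big(2v+L^2d_s+L^2d_\tau+qL^2\sum_{j=\tau}^{s-1}\E\|w_{j+1}-w_j\|^2\Big).
\]

\paragraph{Summation.}
Each $u_t^{(k)}$ contains one epoch poll, fewer than $q$ block polls and at most one short poll. An epoch or block poll enters at most $q^2$ steps, and a short poll enters one. We collect the coefficients in $\sum_{t<N}\E\|u_t^{(k)}-\bar g_t\|^2$, in units of $\beta/B$.
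\begin{itemize}
\item The coefficient of $v$ is at most $2+6+6=14$ per step.
\item If $q\nmid s$, the coefficient of $L^2d_s$ is at most $3$. If $q\mid s$, this term occurs in at most one epoch poll, two block polls and $q$ short polls. Its coefficient is then at most $2+6q+3q\le11q$.
\item Each $L^2\E\|w_{j+1}-w_j\|^2$ occurs in at most one block poll and $q$ short polls. Its coefficient is at most $3q^2+q\cdot3q=6q^2$.
\end{itemize}
With \eqref{eq:dsum}, we get
\[
\sum_{t<N}\E\|u_t^{(k)}-\bar g_t\|^2\le2N\nu(q^2B)\Hh^2+\frac\beta B\big(14Nv+11qS_e+6q^2S_w\big).
\]
Multiply by $\lambda L^2\gamma^2=\lambda/4$, and add the contribution of the model polls, which is at most $\omega'S_e/B$. Then
\[
S_e\le\frac{\omega'q^2}B\Big(\frac{15}4S_e+\frac32S_w\Big)+N\Big(\frac{7\omega'v}{2B}+\frac\lambda2\nu(q^2B)\Hh^2\Big).
\]
Use $\omega'q^2/B\le1/100$ and rearrange. \qed

\subsection{Proof of Lemma~\ref{lem:desc}}

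We have $w_{t+1}=w_t-\gamma\nabla F(w_t)+\zeta_t$, where
\[
\zeta_t=(\bar x_t-w_t)-\gamma(\bar g_t-\nabla F(w_t))+\bar e_t.
\]
The samples of different spokes are independent, so $\E\|\bar g_t-\nabla F(w_t)\|^2\le v/n+L^2d_t$. Also $\E\|\bar e_t\|^2=V_t/h\le\lambda V_t$. Therefore
\[
4L^2\E\|\zeta_t\|^2\le15L^2d_t+3v/n+12\lambda L^2V_t.
\]
As in \cite{page}, combine smoothness with the identity
\[
2\gamma\langle\nabla F(w_t),w_{t+1}-w_t\rangle=\|\zeta_t\|^2-\|w_{t+1}-w_t\|^2-\gamma^2\|\nabla F(w_t)\|^2.
\]
For $\gamma=1/(2L)$ this gives
\[
\|\nabla F(w_t)\|^2+2L^2\|w_{t+1}-w_t\|^2\le4L\big(F(w_t)-F(w_{t+1})\big)+4L^2\|\zeta_t\|^2.
\]
Take expectations, sum over $t<N$, and apply \eqref{eq:dsum}. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}

\paragraph{The chain.}
Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. Both functions and their first two derivatives are bounded. For $y\in\mathbb R^M$, with $y_0=1$, put
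\[
\phi_j(y)=\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j),\qquad G=\sum_{j=1}^M\phi_j.
\]
We use the following facts from \cite{carmon}, as stated in \cite[Lemma 2]{arjevani}.
\begin{enumerate}
\item[(a)] $G(0)-\inf G\le12M$.
\item[(b)] $\nabla G$ is $152$-Lipschitz, and $\|\nabla G\|_\infty\le23$.
\item[(c)] If $|y_M|\le1$, then some $j$ has $|y_j|\le1$ and $|\partial_jG(y)|\ge1$.
\end{enumerate}

\paragraph{Hiding the next link.}
Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$. Define
\[
Z_j(y)=\sum_{k\ge j}\max\{|y_k|-\tfrac14,0\}^2,\qquad Q_j=\phi_j\cdot\chi(Z_j).
\]
The gradient of $Z_j$ is $2$-Lipschitz and has norm $2\sqrt{Z_j}$. Hence $\nabla Q_j$ is bounded and Lipschitz, with absolute constants. Moreover, $\nabla Q_j(y)\ne0$ forces $|y_{j-1}|>1/2$ and $|y_k|<1/2$ for all $k\ge j$. At each $y$ this holds for at most one $j$. So the gradient of any combination $\sum_jc_jQ_j$ is bounded and Lipschitz with constant $\mathcal O(\max_j|c_j|)$.

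Fix disjoint sets $A_0,A_1$ of $\pi n$ spokes each, and write $A_j=A_{j\bmod2}$. For $\xi\sim\mathrm{Bernoulli}(p)$, let
\[
G_i(y,\xi)=\sum_{j=1}^M\Big[\phi_j(y)+\Big(\frac{\xi\,\mathbf 1\{i\in A_j\}}{p\pi}-1\Big)Q_j(y)\Big].
\]
The mean of $G_i$ over $\xi$ and $i$ is $G$. For $m<M$, let $G_i^{[m]}$ be the sum of the first $m$ terms, evaluated at $(y_1,\dots,y_m,0,\dots,0)$. On the open set where $|y_k|<1/4$ for all $k>m$, we have $Q_{m+1}=\phi_{m+1}$, and all later terms vanish. On this set,
\begin{equation}\label{eq:local}
G_i(y,\xi)=G_i^{[m]}(y,\xi)+\frac{\xi\,\mathbf 1\{i\in A_{m+1}\}}{p\pi}\,\phi_{m+1}(y).
\end{equation}

\paragraph{Rotation.}
Let $U\in\mathbb R^{d\times M}$ have uniformly random orthonormal columns $U_1,\dots,U_M$. Put $\varrho=230\sqrt M$, $s(x)=\sqrt{1+\|x\|^2/\varrho^2}$ and $\rho(x)=x/s(x)$, so that $\|\rho(x)\|\le\varrho$. Define
\[
\hat f_i(x,\xi)=G_i(U^\top\rho(x),\xi)+\frac{\|x\|^2}{10},\qquad \hat F(x)=G(U^\top\rho(x))+\frac{\|x\|^2}{10}.
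\]
The Jacobian of $\rho$ is $(I-\rho\rho^\top/\varrho^2)/s$. It has norm at most $1$ and is $\mathcal O(1/\varrho)$-Lipschitz. Also $\|\nabla G\|\le\varrho/10$ by (b). Thus $\E_\xi\hat f_i$ has smoothness constant $\hat L_i=\mathcal O(1/\pi)$ for $i\in A_0\cup A_1$, and $\hat L_i=\mathcal O(1)$ for all other $i$.

Since at most one $\nabla Q_j$ is nonzero at any point, we can choose an absolute $C\ge1$ such that:
\begin{itemize}
\item $\hat L_i\le C/\pi$ for all $i$, and $\frac1n\sum_i\hat L_i^2\le C^2/\pi$;
\item the squared heterogeneity is at most $C^2/\pi$;
\item the variance of each stochastic gradient is at most $C^2(1-p)/(p\pi^2)$.
\end{itemize}
By (a), $\hat F(0)-\inf\hat F\le12M$.

We claim that $\|\nabla\hat F(x)\|\ge1/2$ whenever $y=U^\top\rho(x)$ has $|y_M|\le1$. The computation follows \cite{carmon}. If $\|x\|\le\varrho/2$, then $1\le s\le\sqrt5/2$, and the index $j$ from (c) gives
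\[
|\langle U_j,\nabla\hat F(x)\rangle|\ge\frac2{\sqrt5}-\frac1{20}-\frac{\sqrt5}{10}>\frac12.
\]
If $\|x\|>\varrho/2$, then $\|\nabla\hat F(x)\|\ge(1-2/\sqrt5)\varrho/10>1/2$.

\paragraph{Scaling.}
Give spoke $i$ the sample loss $5\eps a\,\hat f_i(x/a,\xi)$, where $a=10C\eps/(L\sqrt\pi)$. The index $i$ is regarded as part of the sample. Then $\frac1n\sum_iL_i^2\le L^2$ and $L_i\le L/(2\sqrt\pi)$. The initial gap is at most $60\eps aM\le\Delta_0$. Assumptions~\ref{a2} and~\ref{a3} follow from the hypotheses of the lemma.

\paragraph{The adversary.}
We may assume that each spoke makes exactly $l$ queries per round. Divide time into phases $j=0,1,\dots$, each starting with all nodes unmarked. In phase $j$, a spoke of $A_{j+1}$ is marked when it draws $\xi=1$, and a hub is marked when it hears from a marked spoke. While at most $n_f$ hubs are marked, the adversary replaces their messages by zero. When a push brings their number above $n_f$, the adversary stays idle for that round, all nodes become marked, and the phase ends with the round.

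Marks depend only on the samples $\xi$ and the links, and the phase lengths are independent and identically distributed. For a phase to end within $r$ rounds, some spoke must be marked, and marked spokes must make at least $n_f+1$ uploads. A union bound and Markov's inequality give
\[
\Pr[\text{length}\le r]\le\min\Big\{nlpr,\ \frac{rhb\,\pi\min\{1,lpr\}}{n_f+1}\Big\}.
\]
Every phase also lasts at least one round. So each phase is longer than $r_*$ with probability at least $1/2$. Suppose that $T\le(M-1)r_*/2$. With probability at least $1/2$, at least half of the first $M-1$ phases are longer than $r_*$. In that case the algorithm stops no later than the end of phase $M-2$.

\paragraph{What the nodes know.}
In phase $j$, give a node \emph{level} $j+1$ if it is marked and level $j$ otherwise. Define an ideal run, up to round $T$ or the end of phase $M-2$, whichever comes first. In it, each query is answered with $G_i^{[m]}$ in place of $G_i$, where $m$ is the level of the spoke just after $\xi$ is drawn.

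The last term of \eqref{eq:local} is zero for this $m$. Indeed, an unmarked spoke has $\xi\mathbf 1\{i\in A_{j+1}\}=0$. A marked spoke that makes a query lies in $A_{j+1}$, and hence not in $A_{j+2}$.

Condition on all samples, links and internal randomness. These are independent of $U$ and determine all levels. By induction, the state of a level-$m$ node in the ideal run is a function of $U_1,\dots,U_m$: this is true of its oracle answers, and no node receives an unaltered message from a node of higher level without moving to that level.

Let $x$ be a query or output of a level-$m$ spoke, and let $k>m$. Given $U_1,\dots,U_m$, the column $U_k$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,
\[
\Pr\big[|\langle U_k,\rho(x/a)\rangle|\ge1/4\big]\le\frac{16\varrho^2}{d-M}.
\]
There are at most $n(lT+1)M$ such pairs $(x,k)$. For large $d$, with probability at least $3/4$, none of these events occurs. Then \eqref{eq:local} shows, one query at a time, that the true and ideal runs coincide.

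Altogether, with probability at least $1/4$, every output has level at most $M-1$ and satisfies $|\langle U_M,\rho(\hat x^{(i)}/a)\rangle|<1/4$. By the claim above, $\|\nabla F(\hat x^{(i)})\|\ge5\eps/2$ for all $i$ on this event. The error averaged over $U$ is at least $25\eps^2/16$, so some fixed $U$ gives error greater than $\eps^2$. \qed

\end{document}
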